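\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Entropic Weighted Rank Functions Can Require\\ a Weight Ratio of $2^{\Omega(n^2)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted rank function of a binary matroid is known to be entropic for all non-negative integer weights. For other matroids, being entropic may depend on the weights, and we ask how unequal positive weights may be forced to be. For every large $n$, we construct a matroid on $n$ elements whose weighted rank function is entropic for all rapidly growing integer weights. With positive weights, however, it is not even a limit of entropy functions unless the largest weight is $2^{\Omega(n^2)}$ times the smallest. For rank at most $r$, with $r$ between an absolute constant and $n/2$, the bound is $\binom nr^{\Omega(n)}$. Among matroids that have a linearly representable weighted rank function with positive weights, these bounds are optimal up to the constant in the exponent.
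\end{abstract}

\section*{Introduction}
The joint entropies of $n$ random variables form a monotone submodular set function. The functions that arise in this way make up the entropic region $\Gamma_n^*$, which lies in the submodularity cone $\Gamma_n$. For $n\ge4$, even the closure of $\Gamma_n^*$ is smaller than $\Gamma_n$ \cite{ZY}. Matroids provide many test points for these regions. The rank function of a binary matroid is entropic (see \cite{AS}), whereas that of the V\'amos matroid violates the inequality of \cite{ZY}. In general, the recognition problems for $\Gamma_n^*$ and its closure are undecidable \cite{KY,Yashfe}.

In \cite{RGE}, Rashid, Ghasemi and Ebrahimi consider weighted rank functions, which assign to each set the largest weight of an independent subset. They prove that these functions are entropic for binary matroids and non-negative integer weights. After rescaling, the same holds over any finite field. So for a representable matroid, every rational proportion between the weights is allowed.

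We show how much of this freedom can be lost without representability. We construct matroids for which the conclusion of \cite{RGE} holds in every ordering of the elements, provided each weight is at least $2^n$ times the previous one. Gaps of exponential size are also necessary. Throughout the lighter half of the ground set, the weights must grow by a factor of $2^{\Omega(n)}$ every three elements. The largest and smallest weights therefore differ by a factor of $2^{\Omega(n^2)}$. This holds for arbitrary random variables and their limits, and linear constructions never need more than $2^{O(n^2)}$.

We are not aware of a published lower bound on this ratio that grows with $n$ for matroids where the ratio is finite. Apart from \cite{RGE}, the closest work is that of He and Chen \cite{HC} on faces of $\Gamma_n$ spanned by two matroids. They exhibit an entropic point between two non-entropic matroid rays.

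After fixing notation, we state the results. We then give the proofs, crediting the techniques where they are used, and close with two comments on their scope.

\section*{Preliminaries}
We follow \cite{Oxley} for matroids and \cite{Yeung} for information theory.

\subsection{Matroid Theory}
A matroid $\M$ has ground set $E$, rank function $\rk$ and closure $\cl$. We write $A+e$ and $A-e$ for $A\cup\{e\}$ and $A\setminus\{e\}$. A \textit{hyperplane} is a closed set of rank $\rk(E)-1$. Our examples come from the following construction.

\begin{proposition}[{\cite[Theorem 6]{split}}]\label{prop:split}
Let $|E|\ge\rho$. Consider a family of sets $Q\subseteq E$, called blocks, with integers $\rho_Q\ge0$ such that $|E\setminus Q|+\rho_Q\ge\rho$ and, for distinct blocks,
\begin{equation}\label{eq:split}
|Q\cap Q'|\le\rho_Q+\rho_{Q'}-\rho .
\end{equation}
Then the sets $J$ with $|J|\le\rho$ and $|J\cap Q|\le\rho_Q$ for all $Q$ are the independent sets of a matroid of rank $\rho$, and
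\[
\rk(A)=\min\{\rho,\ |A|,\ \min_Q(|A\setminus Q|+\rho_Q)\}.
\]
\end{proposition}

Such a matroid is called \textit{elementary split}, and we call $\rho_Q$ the rank of the block $Q$. In our applications only \eqref{eq:split} needs checking, as the ground sets are large. By the rank formula, every dependent hyperplane $Y$ contains a block $Q$ with
\begin{equation}\label{eq:hyper}
|Y\setminus Q|=\rho-1-\rho_Q .
\end{equation}

\subsection{Subspace Arrangements}
For subspaces $(V_e)_{e\in E}$, put $V_A=\sum_{e\in A}V_e$. A set function is \textit{linear} over a finite field $\F$ if it has the form $A\mapsto\dim V_A$ for finite-dimensional spaces over $\F$. We also need an infinite-dimensional notion.

\begin{definition}
A \textit{model} of $\M$ is a family of subspaces $V_e$ of an $\F_2$-space $V=V_E$ such that $V_e\subseteq V_A$ if $e\in\cl(A)$, and $V_e\cap V_A=0$ otherwise. The spaces of all non-loops must have the same infinite dimension.
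\end{definition}

Models are a concrete form of the skew partial field representations of Pendavingh and van Zwam \cite{PvZ}. For a hyperplane $Y$, let $\lambda_Y:V\to V/V_Y$ be the quotient map. Its restriction to $V_e$ is zero if $e\in Y$ and bijective otherwise.

We use three simple facts. First, the images of the $V_e$ in $V/V_x$ form a model of $\M/x$. Second, uniform matroids have models: represent them over the field $\F_2(z)$ and regard the one-dimensional subspaces as $\F_2$-spaces. Third, every model contains one of countable dimension. To find it, start with subspaces of countably infinite dimension and close them under the projections $V_e\to V_f$ given by $V_e\subseteq\bigoplus_{f\in C-e}V_f$, for all circuits $C$ and $e\in C$.

\subsection{Information Theory}
Logarithms have base $2$. A set function is \textit{entropic} if it equals $A\mapsto H((X_e)_{e\in A})$ for some discrete random variables of finite entropy. It is \textit{almost entropic} if it is a limit of entropic functions. If $f$ is linear over $\F$, then $f\log|\F|$ is entropic: let $X_e$ be the restriction to $V_e$ of a uniformly random linear functional.

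\section*{Problem Formulation and Results}
Let $\M$ be a loopless matroid on $n$ elements and let $w:E\to\mathbb R^{>0}$. Put $w(A)=\sum_{e\in A}w(e)$. The \textit{weighted rank function} is
\[
\phi_w(A)=\max\{w(J):J\subseteq A\text{ is independent}\}.
\]
Clearly,
\begin{equation}\label{eq:free}
\phi_w(A+e)=\phi_w(A)+w(e)\quad\text{if }e\notin\cl(A).
\end{equation}
When no element of $A$ is lighter than $e$, an exchange gives
\begin{equation}\label{eq:light}
\phi_w(A+e)=\phi_w(A)\quad\text{if }e\in\cl(A).
\end{equation}
Let $w_1\le\dots\le w_n$ be the sorted weights, and call $w_n/w_1$ the \textit{spread} of $w$. Suppose that $\phi_w$ is entropic for some positive $w$. How large may the spread have to be? Our main result is the following.

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $r_0$ such that, for all integers $r_0\le r\le n/2$, some loopless matroid with $n$ elements and rank at most $r$ has both properties below.
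\begin{itemize}
\item[(i)] If the weights are positive integers and $w_{i+1}\ge\binom nr w_i$ for all $i<n$, then $\phi_w$ is linear over $\F_2$, and hence entropic.
\item[(ii)] If the weights are positive reals and $\phi_w$ is almost entropic, then
\[
w_{i+3}\ge\binom nr^{c}w_i\qquad\text{for }1\le i\le n/2+1 .
\]
In particular, the spread is at least $\binom nr^{cn/6}$.
\end{itemize}
\end{theorem}

For linear constructions there is a matching upper bound.

\begin{theorem}\label{thm:upper}
Let $\M$ be a loopless matroid with $n$ elements and rank at most $r\le n/2$. If $\phi_w$ is linear over $\F$ for some positive $w$, then this is also true for positive integer weights of spread $\binom nr^{n-1}$.
\end{theorem}

Let $\sigma(\M)$ be the infimum of the spreads of the positive weights for which $\phi_w$ is entropic. The two theorems give the following.

\begin{corollary}
Let $r_0\le r\le n/2$. Among the loopless matroids with $n$ elements and rank at most $r$ that have a linear weighted rank function with positive weights, the maximum of $\sigma(\M)$ is $\binom nr^{\Theta(n)}$. This is $2^{\Theta(n\log n)}$ for fixed $r\ge r_0$, and $2^{\Theta(n^2)}$ for $r=\lfloor n/2\rfloor$.
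\end{corollary}

\section*{Technical Details of the Proofs}
We begin with the inequality behind the lower bound. Its proof uses the copy technique of Zhang and Yeung \cite{ZY}, in the form that makes several variables conditionally independent; see \cite{MMRV,explore}. Triangular patterns like the one below are familiar from lower bounds in secret sharing \cite{share}.

\begin{lemma}\label{lem:ineq}
Let $R_1,\dots,R_k$, $G_1,\dots,G_k$, $L$ and $T$ be random variables, and put $Z=(L,G_1,\dots,G_k)$. Then
\begin{multline*}
\sum_j I(R_j;L|T)\le H(L|T)+\sum_j I(R_j;G_j|T)\\
+\sum_{i<j}I(R_i;Z|G_j,T).
\end{multline*}
\end{lemma}
\begin{proof}
By averaging over the values of $T$, we may take $T$ constant. Each term depends only on the distribution of one pair $(R_j,Z)$. So we may assume that the $R_j$ are conditionally independent given $Z$. For every index set $S$ and every function $Z'$ of $Z$, we then have
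\begin{equation}\label{eq:subadd}
I(R_S;Z|Z')\le\sum_{i\in S}I(R_i;Z|Z').
\end{equation}
Conditional independence, together with \eqref{eq:subadd} for $Z'=L$, gives
\begin{multline*}
\sum_j\bigl(I(R_j;Z)-I(R_j;R_{<j})\bigr)=I(R_{\le k};Z)\\
\le H(L)+\sum_jI(R_j;Z|L).
\end{multline*}
Thus $\sum_jI(R_j;L)\le H(L)+\sum_jI(R_j;R_{<j})$. Moreover,
\begin{align*}
I(R_j;R_{<j})&\le I(R_j;G_j)+I(R_j;R_{<j}|G_j)\\
&\le I(R_j;G_j)+I(Z;R_{<j}|G_j).
\end{align*}
Now apply \eqref{eq:subadd} with $Z'=G_j$.
\end{proof}

The next lemma turns infinite-dimensional arrangements into weighted rank functions. It applies to a model in every ordering of $E$.

\begin{lemma}\label{lem:extract}
Let $\M$ be a loopless matroid of rank at most $r\le n/2$ on the ordered set $e_1,\dots,e_n$. Let the $V_e$ be infinite-dimensional subspaces over $\F$ whose sum over each independent set is direct. Suppose that $V_e\subseteq V_{C-e}$ whenever $e$ is the first element of a circuit $C$. Then $\phi_w$ is linear over $\F$ for all positive integer weights with $w(e_{i+1})\ge\binom nr w(e_i)$ for all $i<n$.
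\end{lemma}
\begin{proof}
Put $\Lambda=\binom nr$. A circuit through $e$ is the fundamental circuit of $e$ for some base avoiding $e$. Hence there are at most $\Lambda-1$ such circuits.

We choose $U_{e_j}\subseteq V_{e_j}$ of dimension $w(e_j)$ for $j=1,\dots,n$ in turn. For every $i<j$ and every circuit $C\ni e_j$ with first element $e_i$, we require $U_{e_j}$ to contain the image of $U_{e_i}$ under the projection $V_{C-e_i}\to V_{e_j}$. This is possible because these images span a space of dimension at most
\[
(\Lambda-1)\sum_{i<j}w(e_i)\le w(e_j).
\]

Now $U_e\subseteq U_{C-e}$ for the first element $e$ of every circuit $C$. Given $A$, repeatedly remove the first element of a circuit. This leaves an independent set $J$ with $U_J=U_A$, so $\dim U_A=w(J)$. Every independent $J'\subseteq A$ has $w(J')=\dim U_{J'}\le\dim U_A$. Therefore $\dim U_A=\phi_w(A)$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:upper})]
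Order $E$ by non-decreasing weight, and take the direct sum of countably many copies of an arrangement representing $\phi_w$. By \eqref{eq:free} and \eqref{eq:light}, Lemma \ref{lem:extract} applies. Give $e_i$ the new weight $\binom nr^{i-1}$.
\end{proof}

We next develop two ways of constructing models. Both use the following criterion.

\begin{lemma}\label{lem:crit}
Let $\M$ be loopless. Subspaces $V_e\subseteq V$ of the same infinite dimension form a model if $V_B=V$ for every base $B$, and $V_g\cap V_Y=0$ for every hyperplane $Y$ and $g\notin Y$.
\end{lemma}
\begin{proof}
If $e\notin\cl(A)$, then some hyperplane contains $A$ and misses $e$, so $V_e\cap V_A=0$. If $e\in\cl(A)$, extend a basis $J$ of $A$ to a base $B$. Write $v\in V_e$ as $\sum_{g\in B}v_g$ with $v_g\in V_g$. For $g\in B\setminus J$ we have $v_g\in V_g\cap V_{\cl(B-g)}=0$. Hence $v\in V_A$.
\end{proof}

The first construction combines models of contractions that are far apart. It adjoins new vectors step by step, in the spirit of Hall's free completion of a projective plane \cite{Hall}.

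\begin{lemma}\label{lem:glue}
Let $\M$ be an elementary split matroid of rank $\rho\ge1$. Let $T_\alpha\subseteq S_\alpha$ be finitely many pairs of sets, with each $T_\alpha$ non-empty and independent, such that
\begin{equation}\label{eq:far}
|S_\alpha\cap S_\beta|<|T_\alpha|+|T_\beta|-\rho\qquad(\alpha\ne\beta).
\end{equation}
Suppose that every block $Q$ satisfies $T_\alpha\subseteq Q\subseteq S_\alpha$ for some $\alpha$, and that every $\M/T_\alpha$ has a model. Then $\M$ has a model of countable dimension in which the natural map $V\to\bigoplus_\alpha V/V_{T_\alpha}$ is onto.
\end{lemma}
\begin{proof}
A block containing $T_\alpha$ has rank at least $|T_\alpha|$, so $\M$ is loopless. Say that a base $B$ \textit{sees} $\alpha$ if $T_\alpha\subseteq\cl(B-g)$ for some $g\in B$.

\textit{Step 1: a base sees at most one index.} By \eqref{eq:far}, it suffices to show that $|B\cap S_\alpha|\ge|T_\alpha|$ when $B$ sees $\alpha$. Let $Y=\cl(B-g)\supseteq T_\alpha$. If $Y$ is independent, then $T_\alpha\subseteq B$. Otherwise take a block $Q$ as in \eqref{eq:hyper}, with $T_\beta\subseteq Q\subseteq S_\beta$. Then
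\[
|T_\alpha|\le|T_\alpha\cap Q|+|Y\setminus Q|\le|S_\alpha\cap S_\beta|+\rho-1-|T_\beta|,
\]
which forces $\beta=\alpha$. By \eqref{eq:hyper}, $|(B-g)\cap Q|\ge\rho_Q\ge|T_\alpha|$, as required.

\textit{Step 2: the core of a base.} If $B$ sees $\alpha$, its \textit{core} $J$ is the smallest subset of $B$ that spans $T_\alpha$. If $B$ sees nothing, put $J=B$. In both cases, a base containing $J$ sees exactly what $B$ sees.

We claim that, for every $f\in J$ and every index $\beta$,
\begin{equation}\label{eq:core}
f\in\cl(T_\beta\cup(J-f)),
\end{equation}
and that this closure is $E$ when $B$ does not see $\beta$.

If $B$ sees $\beta$, then $T_\beta$ lies in $\cl(J)$ but not in $\cl(J-f)$, which gives \eqref{eq:core}. If not, suppose that a hyperplane $Y$ contains $T_\beta\cup(J-f)$. Extend $J\cap Y$ to a basis of $Y$, and add one element outside $Y$, choosing $f$ if $f\notin Y$. The resulting base contains $J$ and sees $\beta$, a contradiction.

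\textit{Step 3: good families.} Let $U^\alpha$ be a model of $\M/T_\alpha$ of countable dimension, and set $U^\alpha_e=0$ for $e\in T_\alpha$. Let $U^0$ be another space of countably infinite dimension. Put
\[
V=U^0\oplus\bigoplus_\alpha U^\alpha,\qquad A_e=U^0\oplus\bigoplus_\alpha U^\alpha_e,
\]
and let $\pi_0,\pi_\alpha$ be the projections. Call a family of finite-dimensional spaces $V_e\subseteq A_e$ \textit{good} if
\begin{itemize}
\item[(a)] their sum over every base is direct, and
\item[(b)] $\pi_\beta$ is injective on $V_e$ whenever $e\notin\cl(T_\beta)$.
\end{itemize}
The zero family is good. Call $v\in A_e$ \textit{fresh} if $\pi_0v\notin\pi_0V_E$, and $\pi_\beta v\notin\pi_\beta V_e$ whenever $e\notin\cl(T_\beta)$. Fresh vectors always exist, and adjoining one to $V_e$ keeps the family good.

\textit{Step 4: given a base $B$ and $v\in V$, a good family can be enlarged to a good family with $v\in V_B$.} Let $J$ be the core of $B$. If $B$ sees $\alpha$, write $\pi_\alpha v=\sum_{g\in B}u_g$ with $u_g\in U^\alpha_g$. For each $g\in B\setminus J$ with $u_g\notin\pi_\alpha V_g$, adjoin to $V_g$ a fresh vector whose $\alpha$-component is $u_g$. After subtracting a vector of $V_{B\setminus J}$ from $v$, we may thus assume that $\pi_\alpha v\in U^\alpha_J$. For every index $\beta$ that $B$ does not see, Step 2 gives $U^\beta_J=U^\beta$. So in all cases $\pi_\beta v\in U^\beta_J$ for every $\beta$.

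If $v\in V_J$, we are done. Otherwise we choose $v_f\in A_f$ for $f\in J$, with sum $v$, one component at a time.

For an index $\beta$, the solutions of $\sum_{f\in J}u_f=\pi_\beta v$ with $u_f\in U^\beta_f$ form a non-empty affine space. By \eqref{eq:core}, it projects onto each $U^\beta_f$. So for $f\notin\cl(T_\beta)$, the solutions with $u_f\in\pi_\beta V_f$ form an affine subspace of infinite codimension. Finitely many such subspaces cannot cover the space: enlarge them to have large finite codimension and count points in a finite quotient. Take $(\pi_\beta v_f)_{f\in J}$ outside all of them.

In $U^0$, choose all but one of the $\pi_0v_f$ linearly independent modulo $\pi_0V_E+\langle\pi_0v\rangle$. The last one is determined by the sum. Now adjoin $v_f$ to $V_f$ for every $f\in J$. Property (b) is preserved by construction.

To check (a), consider a relation on a base $B'$,
\[
\sum_{g\in B'}v'_g+\sum_{f\in J'}v_f=0,
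\]
where $J'\subseteq J\cap B'$ and each $v'_g$ lies in the old space $V_g$. The $U^0$-components force $J'=\emptyset$ or $J'=J$. In the first case all the $v'_g$ vanish.

In the second case, $J\subseteq B'$ and $v=\sum_{g\in B'}v'_g$. Suppose that $g\in B'\setminus J$. Then $J$ is not a base, so $B$ sees some $\alpha$, and $T_\alpha\subseteq\cl(J)\subseteq\cl(B'-g)$. It follows that
\[
\pi_\alpha v'_g\in U^\alpha_g\cap U^\alpha_{B'-g}=0,
\]
and (b) gives $v'_g=0$. So $v$ lay in the old space $V_J$, contrary to assumption. This proves (a).

\textit{Step 5: the limit.} There are countably many pairs $(B,v)$. Apply Step 4 to each in turn, and adjoin a fresh vector to every $V_e$ between applications. The unions have countably infinite dimension, satisfy (a) and (b), and have $V_B=V$ for every base.

Let $Y$ be a hyperplane and $g\notin Y$. If $Y$ is independent, then $V_g\cap V_Y=0$ by (a). Otherwise $Y$ contains some $T_\alpha$. Then $\pi_\alpha(V_g\cap V_Y)\subseteq U^\alpha_g\cap U^\alpha_Y=0$, and (b) gives the same conclusion. By Lemma \ref{lem:crit} we have a model.

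Finally, take a base $B\supseteq T_\alpha$. The map $\pi_\alpha$ vanishes on $V_{T_\alpha}$ and is injective on $V_{B\setminus T_\alpha}$. Thus $\ker\pi_\alpha=V_{T_\alpha}$, and the surjectivity follows from the definition of $V$.
\end{proof}

The second construction adds an element by a formal perturbation. Write $V((z))$ for the space of Laurent series $\sum_{i\ge i_0}v_iz^i$ with $v_i\in V$. Passing to Laurent series commutes with finite sums, intersections and quotients, so it takes models to models.

\begin{lemma}\label{lem:perturb}
Let $\M$ be loopless, let $x$ be an element that is not a coloop, and let $(V_e)$ be a model of $\M\setminus x$. Let $W$ have the same dimension as the $V_e$, and let $\xi_0,\dots,\xi_d:W\to V$ be linear maps. Suppose that for every hyperplane $Y$ of $\M\setminus x$:
\begin{itemize}
\item if $x\in\cl(Y)$, then all the maps $\lambda_Y\xi_i$ are zero;
\item otherwise they are not all zero, and the first non-zero one is bijective.
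\end{itemize}
Then the spaces $V_e((z))$ extend to a model of $\M$.
\end{lemma}
\begin{proof}
Put $V'_e=V_e((z))$. Let $V'_x$ be the image of
\[
\xi=\sum_iz^i\xi_i:W((z))\to V((z)).
\]
A series of linear maps with bijective leading term is bijective. Hence $V'_x\subseteq V'_Y$ when $x\in\cl(Y)$, and $V((z))=V'_Y\oplus V'_x$ otherwise. It follows that $\xi$ is injective and that every base of $\M$ decomposes $V((z))$ as a direct sum.

Every hyperplane $Y$ of $\M$ has a basis $J$ with $V'_J=V'_Y$: take a basis of $Y-x$, and add $x$ if necessary. For $g\notin Y$ the set $J+g$ is a base, so $V'_g\cap V'_Y=0$. Now apply Lemma \ref{lem:crit}.
\end{proof}

We now define the matroid that forces a single large gap. Let $a\ge4$ be even. Take disjoint sets $P$, $D$ and $\{x\}$ with $|P|\ge12a$ and $|D|\ge4a$, and a set $L\subseteq D$ of size $3$. Take $F_1,\dots,F_k\subseteq P$ and $G_1,\dots,G_k\subseteq D\setminus L$ such that, for $i\ne j$,
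\begin{equation}\label{eq:codes}
\begin{aligned}
|F_i|&=3a,&\quad|F_i\cap F_j|&<3a/2,\\
|G_i|&=a,&\quad|G_i\cap G_j|&<a/2 .
\end{aligned}
\end{equation}
The \textit{gap matroid} $\N$ has ground set $P\cup D+x$, rank $4a+1$, and three kinds of blocks:
\begin{itemize}
\item[1)] $D$, of rank $a+1$;
\item[2)] $F_i\cup L+x$, of rank $3a+3$;
\item[3)] $F_i\cup G_j+x$ for $i\ne j$, of rank $4a$.
\end{itemize}
The following table verifies \eqref{eq:split}.
\[
\begin{array}{c|c|c}
\text{kinds}&\text{bound on }|Q\cap Q'|&\rho_Q+\rho_{Q'}-\rho\\\hline
1,2&3&3\\
1,3&a&a\\
2,2&3a/2+3&2a+5\\
2,3&3a+1&3a+2\\
3,3&7a/2&4a-1
\end{array}
\]
The blocks through $x$ are circuits, whereas each $F_i\cup G_i+x$ is a base. Each $F_i$ is independent in $\N/D$.

\begin{lemma}\label{lem:gap}
Every gap matroid has a model.
\end{lemma}
\begin{proof}
We start with two auxiliary elementary split matroids. The matroid $\K$ on $P+y$ has rank $4a+1$ and blocks $F_i+y$ of rank $3a$. The matroid $\K'$ on $D+y'$ has rank $a+1$, a block $L+y'$ of rank $3$, and blocks $G_j+y'$ of rank $a$.

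In each of them, let $S_\alpha$ run over the blocks, and obtain $T_\alpha$ by removing $y$ or $y'$. Condition \eqref{eq:far}, which here implies \eqref{eq:split}, reads
\[
|F_i\cap F_j|+1<2a-1,\quad|G_i\cap G_j|+1<a-1,\quad1<2.
\]
These inequalities hold by \eqref{eq:codes}. Each contraction by $T_\alpha$ is a uniform matroid together with a loop. So Lemma \ref{lem:glue} gives models of $\K$ and $\K'$ in which the maps
\begin{align}
V_P&\to\bigoplus_iV_P/V_{F_i},\label{eq:ontoP}\\
V_D&\to V_D/V_L\oplus\bigoplus_jV_D/V_{G_j}\label{eq:ontoD}
\end{align}
are onto. Their direct sum is a model of $\K\oplus\K'$.

Next we truncate this matroid to rank $4a+1$, lowering the rank by one at a time. At each step, Lemma \ref{lem:perturb} adds a free element, if we let the $\xi_i$ be isomorphisms from $W$ onto all the spaces $V_e$. We then contract that element. It lies in neither $\cl(P)$ nor $\cl(D)$, so the arrangements inside $V_P$ and $V_D$ change only by passing to Laurent series. Thus \eqref{eq:ontoP} and \eqref{eq:ontoD} remain onto.

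We obtain a model, with $V=V_P$, of a matroid $\N'$ whose restriction to $P\cup D$ is $\N\setminus x$. Let $\xi_0$ and $\xi_1$ be isomorphisms from $W$ onto $V_y$ and $V_{y'}$. By \eqref{eq:ontoD}, there are linear maps
\[
\eta_i:W\to V_L\cap\bigcap_{j\ne i}V_{G_j}
\]
that induce bijections $W\to V_D/V_{G_i}$. By \eqref{eq:ontoP}, there is a linear map $\xi_2:W\to V$ with $\xi_2\equiv\eta_i$ modulo $V_{F_i}$ for every $i$.

It remains to check the hypothesis of Lemma \ref{lem:perturb} for $\N$ and $\xi_0,\xi_1,\xi_2$. Let $Y$ be a hyperplane of $\N\setminus x$. As it is not spanning, it has the same closure in $\N'$ as in $\K\oplus\K'$. If $Y$ contains no $F_i$, then it spans neither $x$ in $\N$ nor $y$ in $\N'$, and $\lambda_Y\xi_0$ is bijective.

Now let $F_i\subseteq Y$. Then $\rk(Y\cap D)\le a$, so $Y$ is an independent set of size $4a$, and $i$ is unique by \eqref{eq:codes}. We have $\lambda_Y\xi_0=0$ and $\lambda_Y\xi_2=\lambda_Y\eta_i$. There are three cases.
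\begin{itemize}
\item[1)] $L\subseteq Y$, or $Y=F_i\cup G_j$ with $j\ne i$. Then $Y$ spans $x$ and $y'$, and $\lambda_Y\xi_1=\lambda_Y\eta_i=0$.
\item[2)] $Y=F_i\cup G_i$. Then $Y$ spans $y'$ but not $x$, so $\lambda_Y\xi_1=0$. Since $V=V_{F_i}\oplus V_D$, the map $\lambda_Y\eta_i$ is bijective.
\item[3)] $Y$ contains neither $L$ nor any $G_j$. Then $Y$ spans neither $x$ nor $y'$, and $\lambda_Y\xi_1$ is bijective.
\end{itemize}
The hypothesis holds in each case.
\end{proof}

To force many gaps in every ordering, we place many gap matroids in one ground set, each visible after its own contraction. Random families of nearly disjoint low-rank sets were used to build matroids, for a different purpose, by Balcan and Harvey \cite{BH}.

Put $\delta=3^{-200}$ and $r_0=20/\delta$. For $r_0\le r\le n/2$, let
\[
a=2\lfloor\delta r\rfloor,\qquad q=\bigl\lfloor\bigl(n/(160a)\bigr)^{1/3}\bigr\rfloor,\qquad k=q^{a/2}.
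\]
Then $a\ge\max\{40,\delta r\}$, $14a+1\le r$ and $q\ge3^{60}(3n/r)^{1/3}$. In particular,
\begin{equation}\label{eq:size}
q^{a/4}\ge(3n/r)^{\delta r/12}\ge\binom nr^{\delta/12}.
\end{equation}

For even $b$, a random $b$-subset of a set of size $4qb$ meets a given $b$-subset in at least $b/2$ points with probability at most $2^b(4q)^{-b/2}=q^{-b/2}$. So a greedy choice gives sets satisfying \eqref{eq:codes} with $|P|=12qa$ and $|D|=4qa+3$. Fix them, and add a disjoint set $T$ of size $10a$. A \textit{placement} is an injection of $T\cup P\cup D+x$ into an $n$-element set $E$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:place}
There is a family of placements with these properties.
\begin{itemize}
\item[(A)] The images of two distinct members share at most $5a+3$ elements.
\item[(B)] Prescribe four distinct positions for $x$ and $L$, and a set $X\subseteq E$ with $|X|\le n/2$. Then some member puts $x$ and $L$ in these positions and maps $T\cup F_j\cup G_j$ outside $X$ for at least $3q^{a/4}$ indices $j$.
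\end{itemize}
\end{lemma}

\begin{proof}[Proof (Theorem \ref{thm:main})]
For a placement $\alpha$ in this family, let $S_\alpha$ be its image and let $T_\alpha$ be the image of $T$. Define $\M$ on $E$, of rank $14a+1$, as follows. For every $\alpha$ and every block $Q$ of the gap matroid, the image of $T\cup Q$ is a block of rank $10a+\rho_Q$.

For two blocks of one placement, \eqref{eq:split} is inherited from the gap matroid. For different placements, both \eqref{eq:split} and \eqref{eq:far} follow from (A), because
\[
5a+3<6a-1=10a+10a-(14a+1).
\]
So $\M$ is a loopless matroid of rank at most $r$.

If $|J|\le4a+1$, then $T_\alpha\cup J$ meets a block of another placement in at most $9a+4\le10a$ elements. Such blocks therefore impose no condition on $T_\alpha\cup J$. It follows that $T_\alpha$ is independent and that $\M/T_\alpha$ is a gap matroid, with $P$ enlarged by the elements of $E\setminus S_\alpha$.

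(i) By Lemmas \ref{lem:gap} and \ref{lem:glue}, $\M$ has a model. Order $E$ by weight and apply Lemma \ref{lem:extract}.

(ii) Order $E$ by non-decreasing weight and fix $i\le n/2+1$. Let $X$ consist of the first $i-1$ elements, let $x$ be the next one, and let $L$ consist of the three after it. Take a placement given by (B), and identify its sets with their images. Renumber so that $T\cup F_j\cup G_j$ avoids $X$ for $j\le k'$, where $k'\ge3q^{a/4}$. Put
\[
R_j=F_j+x\quad(j\le k'),\qquad Z=L\cup G_1\cup\dots\cup G_{k'} .
\]
No element of $T$, $Z$ or these $R_j$ is lighter than $x$.

We use the symbols $H$ and $I$ for the usual expressions evaluated on $\phi_w$. Let $A\subseteq Z$. The set $F_j$ is independent in $\M/(T\cup D)$, and hence in $\M/(T\cup A)$. By \eqref{eq:free} and \eqref{eq:light},
\[
H(R_j|T,A)=\begin{cases}w(F_j)&\text{if }x\in\cl(T\cup A\cup F_j),\\ w(F_j)+w_i&\text{otherwise.}\end{cases}
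\]
The first case occurs for $A=L$, $A=Z$, and $A=G_l$ with $l\ne j$. The second occurs for $A=\emptyset$ and $A=G_j$. Hence, for distinct $j,l\le k'$,
\begin{gather*}
I(R_j;L|T)=w_i,\qquad I(R_j;G_j|T)=0,\\
I(R_j;Z|G_l,T)=0 .
\end{gather*}
Lemma \ref{lem:ineq} extends to almost entropic functions by continuity, and gives
\[
3q^{a/4}w_i\le k'w_i\le H(L|T)\le w(L)\le3w_{i+3}.
\]
By \eqref{eq:size}, this is the required gap with $c=\delta/12$. There are at least $n/6$ indices $i=1,4,7,\dots$ with $i\le n/2+1$. Multiplying their gaps gives the bound on the spread.
\end{proof}

\section*{Discussion}
The function $\phi_w$ lies in $\Gamma_n$ for all non-negative weights \cite{RGE}, so Shannon type inequalities cannot restrict the weights at all. The entire bound comes from Lemma \ref{lem:ineq}. For subspaces, it says that the span of the three elements of $L$ contains exponentially many independent subspaces, each of dimension $w(x)$. An infinite-dimensional space has room for them, which is why models can exist. In finite dimension, the room must come from the weights.

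Theorem \ref{thm:upper} assumes that some positive weighting is linear. This holds for our examples, so their least spread is $\binom nr^{\Theta(n)}$ in the linear, entropic and almost entropic senses alike. We prove no upper bound for matroids that have an entropic positive weighting but no linear one, and we do not know whether they can require a still larger spread. We have not tried to optimize $c$ or $r_0$, and our lower bound says nothing about ranks below $r_0$.

\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:place}]
The image of a placement has size $m=16qa+10a+4\le17qa$, and the definition of $q$ gives
\[
160aq^3\le n\le aq^4 .
\]
Put $p=3^{-14a}$. For each of the at most $n^4$ choices of positions for $x$ and $L$, take $4n/p$ placements with these positions. Choose them all uniformly and independently.

For (A), fix the image of one placement and consider another. If they share more than $5a+3$ elements, then at least $5a$ of these lie in the randomly chosen part of the second. This has probability at most
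\[
\binom m{5a}\Bigl(\frac mn\Bigr)^{5a}\le\Bigl(\frac{160q^2a}{n}\Bigr)^{5a}\le q^{-5a}.
\]
Since $a\ge40$ and $q\ge3^{60}$, the number of pairs is at most
\[
(4n^5/p)^2\le16a^{10}\cdot q^{40}\cdot3^{28a}\le q^{3a}.
\]
So (A) fails with probability less than $1/2$.

For (B), fix the positions and the set $X$. The set $T\cup F_j\cup G_j$ has $14a$ elements, and $n/2-4-14a\ge n/3$. So a random placement maps it outside $X$ with probability at least $p$. The fraction of indices $j$ for which this happens lies in $[0,1]$ and has mean at least $p$. It is therefore at least $p/2$ with probability at least $p/2$.

The probability that all $4n/p$ placements fall short of this fraction is at most $\exp(-2n)$. A union bound over the positions and $X$ gives $n^42^n\exp(-2n)<1/2$. Finally, $q^{a/4}\ge3^{15a}$ implies $pk/2\ge3q^{a/4}$. Hence (A) and (B) hold together with positive probability.
\end{proof}

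\end{document}
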